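# Closed-Form Equilibria of Heterogeneous Linear Quadratic Mean Field Games with Covariance-Dependent Cost Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves a class of linear quadratic mean field games whose state cost coefficient is an affine function of the population covariance matrix. The states are vectors with isotropic dynamics and noise, and the control parameters are common to all agents. The drift, the noise intensity, the base cost and the initial covariance vary across types according to an arbitrary distribution with bounded parameters. The equilibrium conditions form a nonlinear forward-backward system, with one Riccati equation and one covariance equation per type. On the undiscounted infinite horizon we obtain the equilibrium gains in closed form, as a single integral involving the current covariances. If the coefficient increases with the covariance, this is the only bounded equilibrium, and the finite-horizon equilibria are unique and converge to it exponentially. If the coefficient decreases and a regular steady state exists, the formula holds up to an explicit threshold on the initial covariances, beyond which no bounded equilibrium converges to that state. For scalar states we classify all equilibria that are bounded on the whole time axis. Whatever the distribution of types, they are steady states or travelling-wave profiles of the Korteweg–de Vries equation.

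## 1 Introduction

Mean field games (MFGs) [1, 2] replace a game among many agents by a fixed point problem for the distribution of their states. Linear quadratic MFGs [3, 4] are the standard solvable case. Their agents interact through the mean, so the Riccati gains can be computed before the fixed point problem is addressed. This separation is lost when a cost coefficient depends on the population, as in [5]. Gao and Malhamé [6] let the coefficient depend on a quantile. For identical scalar Gaussian agents they reduce the game to a backward Riccati equation coupled to a forward variance equation, and they prove existence and uniqueness under smallness conditions on the horizon. They leave open vector states, other forms of mean-variance dependence, and non-uniform parameters. In the last case each type contributes its own pair of equations, so the problem is nonlinear and in general infinite-dimensional.

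In this work we show that this problem can be solved exactly when the coefficient is $q_\theta I+\kappa\bar V(t)$. Here $\theta$ is the agent's type and $\bar V$ is the covariance averaged over types. The Riccati equations of all the types turn out to belong to one Schrödinger operator, with time as its variable and the type as its spectral parameter. The equilibrium condition determines the spectral density of this operator. On unbounded time intervals we consider equilibria with bounded gains and covariances, and we prove the following.

- **Closed form.** Formula (10) gives infinite-horizon equilibrium gains in terms of the current covariances (Theorem 3.3). It applies to all data if $\kappa>0$, and under two explicit conditions if $\kappa<0$. For scalar states, $\bar V(t)$ is then given by a Fredholm determinant (Theorem 4.1).
- **Uniqueness and a threshold.** If $\kappa>0$, the equilibrium is unique on every horizon, and the closed form approximates the horizon-$T$ equilibrium within $Ce^{-c(T-t)}$ (Theorem 5.1). If $\kappa<0$, the condition on the initial covariances is sharp, apart from its boundary case (Theorem 5.2).
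- **Long-run behavior.** For scalar states and either sign of $\kappa$, every equilibrium on the whole time axis is constant, an elliptic wave, or a solitary wave (Theorem 4.2). Uniformly bounded equilibria on long horizons are close to these away from the endpoints (Corollary 4.3).

The formulas need a coefficient that is affine in the covariance, isotropic dynamics and noise, and a common ratio $b^2/r$ of the control parameters. They do not cover the exponential coefficient of [6].

The closest work on MFGs is that of Bonnemain, Gobron and Ullmo [7]. They found a Lax connection for one-dimensional games with identical agents and a local coupling, through the nonlinear Schrödinger equation. Convergence to a steady state is known for monotone couplings [8], and oscillating equilibria of non-monotone games were constructed in [9]. Theorem 4.2 instead lists all the long-run regimes of a non-monotone game.

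Several ideas come from integrable systems and spectral theory. For finitely many scalar types, the standard deviations obey the Garnier system with inverse-square terms, which is known to be integrable [10, 11]; matrix versions appear in [12]. The matrix in Lemma 3.2 is essentially the Lax matrix of that theory, and we do not claim it as new. Integrability alone does not solve the game, because the covariances are prescribed at the start while the gains are determined by the future. Inverse scattering was applied to self-consistent field equations in [13]. The functional $\Psi$ below is of the kind found in the Killip–Simon sum rule [14], and Theorem 4.2 is in the spirit of Hochstadt's one-gap theorem [15]. To our knowledge, the link with MFGs and the solution of the game for an arbitrary distribution of types are new.

Section 2 states the problem and Section 3 derives the closed form. Section 4 treats scalar states. Existence and uniqueness are discussed in Section 5, examples are given in Section 6, and Section 7 concludes.

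## 2 Problem Statement

Let $(\Theta,\nu)$ be a probability space of types. A representative agent of type $\theta$ has the dynamics

$$dx(t)=(a_\theta x(t)+bu(t))\,dt+\sigma_\theta\,dw(t),\qquad x(t),u(t),w(t)\in\mathbb R^d, \tag{1}$$

where $w$ is a standard Brownian motion independent of $x(0)$. Let $\bar x_\theta(t)$ and $V_\theta(t)$ be the mean and the covariance matrix of the agents of type $\theta$, and put $\bar V(t)=\int V_\theta(t)\,d\nu$. With $\tilde x=x-\bar x_\theta$, the cost is

$$J_T(u)=\mathbb E\int_0^T\Big(\tilde x(t)^\top\big(q_\theta I+\kappa\bar V(t)\big)\tilde x(t)+r|u(t)|^2\Big)dt. \tag{2}$$

Throughout, $b\ne0$, $r>0$ and $\kappa\neq0$. The scalars $a_\theta,q_\theta,\sigma_\theta$ and the matrices $V_\theta(0)$ are bounded and measurable in $\theta$, with $\inf q_\theta>0$ and $\inf\sigma_\theta>0$. The initial laws need not be Gaussian. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $C,c$ for positive constants that may change from line to line.

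Controls are progressively measurable and square integrable on bounded intervals. An *equilibrium on $[0,T]$* is a family $(\bar x_\theta,V_\theta)$, with $V$ bounded, that is reproduced when every agent minimizes (2) against it. On $[0,\infty)$ we use the overtaking criterion. A control is admissible if $\sup_t\mathbb E|\tilde x(t)|^2<\infty$, and $u^*$ is optimal if $\liminf_{T\to\infty}(J_T(u)-J_T(u^*))\geq0$ for every admissible $u$.

**Remark 2.1.** If the means of all types coincide, then $\bar x_\theta$ and $\bar V$ are the mean and covariance of the whole population. For scalar Gaussian types, $V_\theta$ is a fixed multiple of the squared distance between the $\alpha$-quantile and the mean, for any $\alpha\ne1/2$. Thus (2) is a heterogeneous version of the variance-dependent model of [6, Section 4], with a quadratic function of the quantile in place of the exponential. The cases $\kappa>0$ and $\kappa<0$ have the monotonicity of the cases $\alpha>1/2$ and $\alpha<1/2$ there.

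## 3 Mean Field Game Solution

Set

$$k=\frac{b^2}{r},\qquad \gamma=\frac{k\kappa}{2},\qquad E_\theta=a_\theta^2+kq_\theta,\qquad E_0=\inf_\theta E_\theta>0,\qquad E_1=\sup_\theta E_\theta.$$

If $\Pi_\theta$ is the Riccati gain of type $\theta$ and $P_\theta=k\Pi_\theta-a_\theta I$, the Riccati and covariance equations read

$$\dot P_\theta=P_\theta^2-E_\theta I-U, \tag{3}$$

$$\dot V_\theta=\sigma_\theta^2I-P_\theta V_\theta-V_\theta P_\theta, \tag{4}$$

$$U=2\gamma\int V_\theta\,d\nu. \tag{5}$$

A *bounded solution* on an interval consists of symmetric matrices $P_\theta(t)$ and $V_\theta(t)\geq0$ that solve (3)–(5), are measurable in $\theta$, and are bounded uniformly in $(t,\theta)$. By Lemma A.1, the transition matrix $\Phi_\theta(t,s)$ of $-P_\theta$ then decays exponentially, uniformly in $\theta$.

**Lemma 3.1 (MFG Solutions).** *Let $(P,V)$ be a bounded solution with the given $V(0)$, either on $[0,T]$ with $P_\theta(T)=-a_\theta I$, or on $[0,\infty)$. Then*

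$$\bar x_\theta(t)=e^{a_\theta t}\bar x_\theta(0),\qquad u^*=-\frac br\,\Pi_\theta\tilde x,\qquad \Pi_\theta=\frac{P_\theta+a_\theta I}{k}$$

*define an equilibrium. If $\kappa>0$, every equilibrium on $[0,T]$ is of this form.*

*Proof.* With this $\bar x_\theta$, the error $\tilde x$ satisfies (1). Write $u=-\frac br\Pi_\theta\tilde x+v$. Itô's formula and (3) give

$$J_T(u)=\operatorname{tr}\big(\Pi_\theta(0)V_\theta(0)\big)+\sigma_\theta^2\int_0^T\operatorname{tr}\Pi_\theta\,dt+r\,\mathbb E\int_0^T|v|^2dt-\mathbb E\big[\tilde x(T)^\top\Pi_\theta(T)\tilde x(T)\big].$$

On a finite horizon the last term vanishes, so $v=0$ is the unique optimum. On the infinite horizon the last term is bounded, so $J_T(u)-J_T(u^*)\to\infty$ if $\mathbb E\int_0^\infty|v|^2dt=\infty$. Otherwise the difference of the two states is $b\int_0^t\Phi_\theta(t,s)v(s)\,ds$, which tends to zero in mean square, and the limit of $J_T(u)-J_T(u^*)$ is nonnegative. For $v=0$, the error has mean zero and its covariance solves (4).

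Conversely, let $\kappa>0$. The optimal control satisfies the first-order condition

$$u(t)=-\frac br\,\mathbb E\Big[\int_t^Te^{a_\theta(s-t)}(q_\theta I+\kappa\bar V(s))\tilde x(s)\,ds\,\Big|\,\mathcal F_t\Big].$$

In equilibrium $\mathbb E\tilde x=0$, so $\mathbb Eu=0$ and $\bar x_\theta$ is as stated. Since $U\ge0$, equation (3) has a bounded solution with $P_\theta(T)=-a_\theta I$. The first part then identifies the optimal control. ∎

From now on, an equilibrium on $[0,\infty)$ or $\mathbb R$ means a bounded solution on that interval.

For $z\in\mathbb C\setminus[E_0,E_1]$, define

$$S_\theta=\begin{pmatrix}X_\theta&Y_\theta^\top\\ Y_\theta&V_\theta\end{pmatrix},\qquad X_\theta=P_\theta V_\theta P_\theta-\sigma_\theta^2P_\theta,\qquad Y_\theta=\tfrac12\sigma_\theta^2I-V_\theta P_\theta,$$

$$S(t,z)=\begin{pmatrix}X&Y^\top\\ Y&R\end{pmatrix}:=\begin{pmatrix}-zI-\frac12U&0\\0&I\end{pmatrix}+\gamma\int\frac{S_\theta}{E_\theta-z}\,d\nu,\qquad A(t,z)=\begin{pmatrix}0&I\\ zI+U&0\end{pmatrix}.$$

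**Lemma 3.2 (Conservation Laws).** *Along a bounded solution,*

$$\dot S=A^\top S+SA, \tag{6}$$

*and $S_\theta$ satisfies the same equation with $z=E_\theta$. Hence $y_1^\top Sy_2$ is constant in time for any two solutions of $\dot y=-Ay$.*

*Proof.* Put $Z=zI+U$ and $Z_\theta=E_\theta I+U$. Differentiation using (3) and (4) gives

$$\dot V_\theta=Y_\theta+Y_\theta^\top,\qquad \dot Y_\theta=X_\theta+V_\theta Z_\theta,\qquad \dot X_\theta=Z_\theta Y_\theta+Y_\theta^\top Z_\theta.$$

This is (6) for $S_\theta$. Substitute $Z_\theta=Z+(E_\theta-z)I$ and integrate against $\gamma(E_\theta-z)^{-1}d\nu$. We obtain $\dot R=Y+Y^\top$ and

$$\dot Y=X+RZ+\big(\gamma\bar V-\tfrac12U\big),\qquad \dot X=ZY+Y^\top Z+\frac d{dt}\big(\gamma\bar V-\tfrac12U\big).$$

The terms in parentheses vanish by (5). ∎

A *steady state* is a real number $U_*>-E_0$ such that

$$U_*=2\gamma\int v_\theta\,d\nu,\qquad\text{where}\quad \lambda_\theta=\sqrt{E_\theta+U_*},\quad v_\theta=\frac{\sigma_\theta^2}{2\lambda_\theta}. \tag{7}$$

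It gives the constant solution $(P_\theta,V_\theta)=(\lambda_\theta I,v_\theta I)$. Put $\bar v=\int v_\theta\,d\nu$. For a family $V=(V_\theta)$, define

$$N_V(\lambda)=I+\gamma\int\frac{V_\theta}{\lambda_\theta^2-\lambda^2}\,d\nu,\qquad N_*(\lambda)=1+\gamma\int\frac{v_\theta}{\lambda_\theta^2-\lambda^2}\,d\nu,\qquad D_V=N_*N_V^{-1}. \tag{8}$$

The steady state is *regular* if $N_*(0)>0$.

Steady states are the zeros of $s\mapsto s-\gamma\int\sigma_\theta^2(E_\theta+s)^{-1/2}d\nu$, and $N_*(0)$ is the derivative of this function at $U_*$. If $\kappa>0$, the function is increasing, so there is exactly one steady state and it is regular. If $\kappa<0$, the function is strictly convex, so there is at most one regular steady state.

For real $\omega$ and $V\geq0$, the matrix $N_V(i\omega)$ lies between $N_V(0)$ and $I$, and likewise for $N_*$. Thus $D_V(i\omega)>0$ whenever $N_V(0)>0$ and $N_*(0)>0$. In that case set

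$$\Psi(V)=\frac1\pi\int_{\mathbb R}\omega^2\operatorname{tr}\big(D_V(i\omega)-I-\log D_V(i\omega)\big)\,d\omega\ \geq\ 0. \tag{9}$$

**Theorem 3.3 (Closed-Form Solution).** *Let $U_*$ be a regular steady state and let $N_{V(0)}(0)$ be positive definite. Both conditions are automatic if $\kappa>0$. Then the covariance equation (4), closed by the feedback*

$$\boxed{\;P_\theta=\lambda_\theta I+\frac1\pi\int_{\mathbb R}\frac{\omega^2}{\omega^2+\lambda_\theta^2}\Big(I-N_*(i\omega)\,N_V(i\omega)^{-1}\Big)\,d\omega,\;} \tag{10}$$

*has a solution on $[0,\infty)$, and $(P,V)$ is an equilibrium. It converges to $(\lambda_\theta I,v_\theta I)$ uniformly in $\theta$, and*

$$\int_0^\infty|\bar V(t)-\bar vI|^2\,dt=\frac{\Psi(V(0))}{\gamma^2}. \tag{11}$$

*Proof.* We will use the following fact twice.

**(L)** A function that is holomorphic near $\{\operatorname{Re}\lambda\ge0\}\cup\{\infty\}$ and even on the imaginary axis is constant.

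Indeed, it glues with its reflection to a holomorphic function on the Riemann sphere.

*Step 1: continuation of the gain.* Work in the Banach space of bounded measurable families of symmetric matrices. Let $\mathcal O$ be the open set of $V$ with $N_V(i\omega)>0$ for all real $\omega$. For $V\in\mathcal O$, write $N=N_V$, $D=D_V$ and $\tilde U=2\gamma(\bar V-\bar vI)$. For $\operatorname{Re}\lambda>0$, put

$$n(\lambda)=\frac1\pi\int_{\mathbb R}\frac{\omega^2\,(I-D(i\omega))}{\omega^2+\lambda^2}\,d\omega,\qquad m(\lambda)=\lambda I+n(\lambda). \tag{12}$$

Then (10) says that $P_\theta=m(\lambda_\theta)$.

The function $D$ is even and holomorphic near $i\mathbb R\cup\{\infty\}$, and $D=I+\tilde U/(2\lambda^2)+O(\lambda^{-4})$ at infinity. Choose a counterclockwise rectangle $\Gamma$ in the open left half-plane such that $D$ is holomorphic on and outside $\Gamma\cup(-\Gamma)$. Substituting $\zeta=i\omega$, using evenness, and moving the contour gives

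$$n(\lambda)=\frac1{\pi i}\oint_\Gamma\frac{\zeta\,(I-D(\zeta))}{\zeta-\lambda}\,d\zeta.$$

So $n$ is holomorphic outside $\Gamma$ and vanishes at infinity. The same contour serves for all nearby $V$, so $n$ depends smoothly on $V$. Cauchy's formula for $\lambda(D(\lambda)-I)$ in the exterior of $\Gamma\cup(-\Gamma)$ gives $n(\lambda)-n(-\lambda)=2\lambda(D(\lambda)-I)$. With $h(\lambda)=\frac12(n(\lambda)+n(-\lambda))$, we therefore have

$$m(\pm\lambda)=h(\lambda)\pm\lambda D(\lambda)\ \ \text{on } i\mathbb R,\qquad n(\lambda)=\frac{\tilde U}{2\lambda}+O(\lambda^{-2})\ \ \text{at infinity}. \tag{13}$$

The matrices $N$, $D$, $m$ and $h$ are all equal to their transposes.

*Step 2: a linear equation for the gains.* Define

$$G(\lambda)=m(\lambda)+\gamma\int\frac{(m(\lambda)-P_\theta)V_\theta}{\lambda_\theta^2-\lambda^2}\,d\nu,\qquad G_*(\lambda)=\Big(\lambda-\gamma\int\frac{v_\theta}{\lambda_\theta+\lambda}\,d\nu\Big)I.$$

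The singularity at $\lambda=\lambda_\theta$ is removable. Hence $G-G_*$ is holomorphic near the closed right half-plane and near infinity, where it vanishes. On $i\mathbb R$,

$$G=mN-\gamma\int\frac{P_\theta V_\theta}{\lambda_\theta^2-\lambda^2}\,d\nu.$$

By (13), the odd part of $G$ is $\lambda DN=\lambda N_*I$, which is also the odd part of $G_*$. Thus $G=G_*$ by (L). Comparing the even parts and using $\lambda_\theta v_\theta=\sigma_\theta^2/2$, we get

$$hN=\gamma\int\frac{P_\theta V_\theta-\frac12\sigma_\theta^2I}{\lambda_\theta^2-\lambda^2}\,d\nu\qquad\text{on } i\mathbb R. \tag{14}$$

*Step 3: the Riccati equation.* Equations (4) and (10) define a smooth vector field on $\mathcal O$. Let $V(t)$, $0\le t<t_1$, be the maximal solution. It remains positive semidefinite by (4). Adding (14) to its transpose and using (4) gives, on $i\mathbb R$,

$$\dot N=-hN-Nh,\qquad\text{hence}\qquad \dot D=hD+Dh. \tag{15}$$

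By (13), the odd part of $\dot m$ is $\lambda\dot D$ and the odd part of $m^2$ is $\lambda(hD+Dh)$. Therefore $\dot m-m^2+\lambda^2I$ is even on $i\mathbb R$. It is holomorphic at infinity, with value $-\tilde U$. By (L),

$$\dot m=m^2-\lambda^2I-\tilde U,\qquad \operatorname{Re}\lambda\geq0. \tag{16}$$

At $\lambda=\lambda_\theta$ this is (3), because $\lambda_\theta^2I+\tilde U=E_\theta I+U$.

*Step 4: a Lyapunov function.* The integrand in (9) and its time derivative are $O(\omega^{-2})$, locally uniformly in $t$. By (15),

$$\frac d{dt}\Psi=\frac2\pi\int_{\mathbb R}\omega^2\operatorname{tr}\big(h(D-I)\big)\,d\omega.$$

On $i\mathbb R$, the odd part of $\operatorname{tr}n^2$ is $2\lambda\operatorname{tr}(h(D-I))$. So the right side equals

$$-\frac1{\pi i}\lim_{\rho\to\infty}\int_{-i\rho}^{i\rho}\lambda\operatorname{tr}n(\lambda)^2\,d\lambda.$$

Replace the segment by a semicircle in the right half-plane and use (13). This yields

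$$\frac d{dt}\Psi(V(t))=-\frac14|\tilde U(t)|^2. \tag{17}$$

*Step 5: global existence.* For $x>0$ we have $x-1-\log x\geq(\sqrt x-1)^2$. Hence $|D-I|\le2\sqrt\eta+\eta$, where $\eta=\operatorname{tr}(D-I-\log D)$. By (12) and the Cauchy–Schwarz inequality,

$$|n(t,\lambda)|\le C\big(\sqrt{\Psi(V(t))}+\Psi(V(t))\big),$$

uniformly for $\lambda\in[1,\infty)$ and on each compact subset of the open right half-plane. By (17), these bounds are uniform in $t$. In particular, $P$ is bounded. If $t_1<\infty$, then (4) shows that $V(t)$ has a limit $V(t_1)\ge0$.

This limit lies in $\mathcal O$ when $\gamma>0$, since $N\geq I$ on $i\mathbb R$. When $\gamma<0$, we have $N\le I$ and hence $D\geq N_*I$ on $i\mathbb R$. Therefore

$$h(0)=\frac1\pi\int_{\mathbb R}(I-D(i\omega))\,d\omega\le CI.$$

Now (15) gives $\frac d{dt}\operatorname{tr}N(0)^{-1}\le2C\operatorname{tr}N(0)^{-1}$, so again $V(t_1)\in\mathcal O$. This contradicts maximality, and so $t_1=\infty$.

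*Step 6: convergence.* By (17), $\tilde U\in L^2(0,\infty)$. For all sufficiently large real $\lambda$, we have $|n(t,\lambda)|\le\lambda$ for every $t$. Equation (16) becomes $\dot n=Bn+nB-\tilde U$ with $B=\lambda I+n/2\geq\lambda I/2$. As $n$ is bounded,

$$|n(t,\lambda)|\le\int_t^\infty e^{-\lambda(s-t)}|\tilde U(s)|\,ds\longrightarrow0.$$

By Step 5 and Vitali's theorem, $n(t,\cdot)\to0$ locally uniformly in the open right half-plane. Hence $P_\theta\to\lambda_\theta I$ uniformly in $\theta$. Since $\inf\lambda_\theta>0$, equation (4) shows that $V$ is bounded and that $V_\theta\to v_\theta I$ uniformly. Finally, $\Psi(V(t))\to0$, and integrating (17) gives (11). ∎

## 4 Special Case with Scalar States

In this section $d=1$. The covariance equation in Theorem 3.3 can then be integrated as well.

**Theorem 4.1 (Determinant Formula).** *Under the hypotheses of Theorem 3.3, let $F_t$ be the integral operator on $L^2(0,t)$ with kernel*

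$$F(s,s')=\frac2\pi\int_0^\infty\big(D_{V(0)}(i\omega)-1\big)\sin(\omega s)\sin(\omega s')\,d\omega.$$

*The equilibrium of Theorem 3.3 satisfies*

$$\bar V(t)=\bar v-\frac1\gamma\,\frac{d^2}{dt^2}\log\det(I+F_t). \tag{18}$$

*Proof.* We use the Gelfand–Levitan theorem in its determinant form [16, 17]. Let $\tilde U$ be real, bounded and continuous. Suppose that $-d^2/dt^2+\tilde U$ on $[0,\infty)$, with a Dirichlet condition, has the spectral measure $\frac2\pi\omega^2D(i\omega)\,d\omega$ at energies $\omega^2$, $\omega>0$, with $D-1$ integrable. The theorem states that $\tilde U=-2\frac{d^2}{dt^2}\log\det(I+F_t)$, with the kernel above.

It remains to identify the spectral measure. For $\operatorname{Re}\lambda>0$, put $\psi(t)=\exp(-\int_0^tm(s,\lambda)\,ds)$. By (16), $\ddot\psi=(\lambda^2+\tilde U)\psi$, and by Step 6, $\psi$ decays exponentially. So the Weyl function at energy $-\lambda^2$ is $-m(0,\lambda)$. By Step 1 and (13), it is holomorphic off $[0,\infty)$ and has continuous boundary values, whose imaginary part at $\omega^2+i0$ is $\omega D_{V(0)}(i\omega)$. Stieltjes inversion gives the required measure. Since $\tilde U=2\gamma(\bar V-\bar v)$, we obtain (18). ∎

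When $\kappa<0$, equilibria need not approach a steady state. The next theorem finds all equilibria on the whole time axis.

**Theorem 4.2 (Classification).** *Let $d=1$. The bounded solutions of (3)–(5) on $\mathbb R$ are the steady states and, if $\kappa<0$, the following. Take real numbers $z_1<z_2\le z_3<E_0$ such that $\Delta(z)=(z-z_1)(z-z_2)(z-z_3)$ satisfies*

$$|\gamma|\int\frac{\sigma_\theta^2}{\sqrt{\Delta(E_\theta)}}\,d\nu=2,\qquad |\gamma|\int\frac{\sigma_\theta^2E_\theta}{\sqrt{\Delta(E_\theta)}}\,d\nu=z_1+z_2+z_3. \tag{19}$$

*For $t_0\in\mathbb R$, set*

$$\mu(t)=z_1+(z_2-z_1)\operatorname{sn}^2\!\big(\sqrt{z_3-z_1}\,(t-t_0)\big),$$

$$V_\theta=\sigma_\theta^2\,\frac{E_\theta-\mu}{2\sqrt{\Delta(E_\theta)}},\qquad P_\theta=\frac{\sigma_\theta^2-\dot V_\theta}{2V_\theta},\qquad U=2\mu-(z_1+z_2+z_3). \tag{20}$$

*Here $\operatorname{sn}$ is the Jacobi function with squared modulus $(z_2-z_1)/(z_3-z_1)$, and $\operatorname{sn}=\tanh$ if $z_2=z_3$.*

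The solutions (20) are periodic if $z_2<z_3$ and are solitary waves if $z_2=z_3$. They satisfy $\ddot U=3U^2+c_1U+c_2$ for some constants $c_1,c_2$, which is the travelling-wave equation of the Korteweg–de Vries equation. The distribution of types enters $U$ only through the two conditions (19).

*Proof.* For a function $f$ of time, put

$$\mathcal I_z[f]=\tfrac14\big(\dot f^2-2f\ddot f\big)+(z+U)f^2.$$

If $V_\theta>0$, then (4) means $P_\theta=(\sigma_\theta^2-\dot V_\theta)/(2V_\theta)$. Substitution shows that (3) is then equivalent to

$$\mathcal I_{E_\theta}[V_\theta]=\sigma_\theta^4/4. \tag{21}$$

Let $(P,V)$ be a bounded solution on $\mathbb R$. By (4), $V_\theta>0$.

*Step 1: the Green's function.* Let $H=-d^2/dt^2+U$ on $L^2(\mathbb R)$. For real $f\in C_c^\infty$, equation (3) gives

$$\langle f,(H+E_\theta)f\rangle=\|\dot f+P_\theta f\|^2.$$

Also $f(t)=\int_{-\infty}^t\Phi_\theta(t,s)(\dot f+P_\theta f)(s)\,ds$. By Lemma A.1, $H+E_\theta\geq c_0$ for some $c_0>0$ independent of $\theta$. So $H+z$ is invertible for all $z$ in $\Omega=\mathbb C\setminus(-\infty,E_0-c_0]$.

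We recall some standard facts [18, Chapter 9]. For $z\in\Omega$, the equation $\ddot\psi=(z+U)\psi$ has solutions $\psi_\pm$ that are square integrable at $\pm\infty$ and have Wronskian $W=\psi_+\dot\psi_--\dot\psi_+\psi_-\ne0$. The diagonal of the kernel of $(H+z)^{-1}$ is $g(t,z)=\psi_+(t)\psi_-(t)/W$. It is holomorphic and nonzero on $\Omega$, and positive for real $z\in\Omega$. Direct differentiation gives $\mathcal I_z[g]=1/4$.

*Step 2: bounded solutions of (6).* Let $S$ be any bounded symmetric solution of (6) on $\mathbb R$, with $z\in\Omega$. The vectors $y_\pm=(\psi_\pm,-\dot\psi_\pm)^\top$ solve $\dot y=-Ay$. They tend to zero at $\pm\infty$, because $\psi_\pm$ and $\ddot\psi_\pm$ are square integrable there. Hence the constants $y_+^\top Sy_+$ and $y_-^\top Sy_-$ vanish. Since

$$(0,1)^\top=(\psi_-y_+-\psi_+y_-)/W$$

and $y_+^\top Sy_-$ is constant, the lower right entry of $S$ is a constant multiple of $g(\cdot,z)$.

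Apply this to $S_\theta$, and fix the constant by (21). Apply it also to $S(\cdot,z)$, whose entry $R(t,z)=1+\gamma\int V_\theta(t)(E_\theta-z)^{-1}d\nu$ has nonzero imaginary part for nonreal $z$. We obtain

$$V_\theta(t)=\sigma_\theta^2\,g(t,E_\theta),\qquad \frac{R(t,z)}{R(0,z)}=\frac{g(t,z)}{g(0,z)}\quad(z\notin\mathbb R). \tag{22}$$

If $U$ is constant, then $U\geq c_0-E_0$, and the first identity shows that the solution is a steady state. Assume from now on that $U$ is not constant.

*Step 3: the ratio is rational.* The ratio of the $R$'s in (22) is meromorphic outside $[E_0,E_1]$, including at infinity, where it equals

$$1-\frac{U(t)-U(0)}{2z}+O(z^{-2}).$$

The ratio of the $g$'s is holomorphic on $\Omega$, which contains $[E_0,E_1]$. Together they define a rational function of $z$. Its poles can only be zeros of $R(0,\cdot)$ in $(-\infty,E_0-c_0]$.

On that interval, $\partial_zR(0,z)$ has the sign of $\gamma$, and $R(0,-\infty)=1$. So there is at most one zero, it is simple, and there is none if $\gamma>0$. Since $U$ is not constant, a zero $\mu_0\le E_0-c_0$ must exist. Thus $\gamma<0$, and

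$$g(t,z)=g(0,z)\,\frac{z-\mu(t)}{z-\mu_0},\qquad \mu(t)=\mu_0+\frac{U(t)-U(0)}2. \tag{23}$$

*Step 4: the equation for $\mu$.* From (23) and $\mathcal I_z[g]=1/4$,

$$\tfrac14\dot\mu^2+\tfrac12(z-\mu)\ddot\mu+(z+U)(z-\mu)^2=\frac{(z-\mu_0)^2}{4g(0,z)^2}=:\Delta(z). \tag{24}$$

The left side is a real monic cubic in $z$. The right side does not depend on $t$ and is positive for $z>E_0-c_0$. Let $z_1,z_2,z_3$ be the roots. Expanding at $z=\mu$ shows that (24) is equivalent to

$$\dot\mu^2=4\Delta(\mu),\qquad \ddot\mu=2\Delta'(\mu),\qquad U=2\mu-(z_1+z_2+z_3). \tag{25}$$

The function $\mu$ is bounded and nonconstant, so its infimum and supremum are distinct zeros of $\Delta$. It cannot reach a multiple root, by uniqueness for the second equation in (25). Hence $\Delta>0$ between its infimum and supremum. The roots are therefore real and can be labelled so that $z_1<z_2\le z_3<E_0$, with $\mu$ ranging between $z_1$ and $z_2$. The simple root $z_1$ is reached at some time $t_0$, and (25) then gives the stated formula for $\mu$.

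Equations (22)–(24) give the formula for $V_\theta$. Both sides of (5) are now affine in the nonconstant function $\mu$, and equating their coefficients gives (19).

Conversely, the functions in (20) are bounded, with $V_\theta$ bounded away from zero, and they satisfy (25). Hence $\mathcal I_z[z-\mu]=\Delta(z)$, which gives (21). Condition (19) gives (5). ∎

**Corollary 4.3 (Long Horizons).** *Let $d=1$. For all $M,\ell,\varepsilon>0$ there is $\tau>\ell$ with the following property. If a solution of (3)–(5) on $[t-\tau,t+\tau]$ satisfies $|P_\theta|\le M$ and $0\le V_\theta\le M$, then on $[t-\ell,t+\ell]$ its aggregate variance is within $\varepsilon$ of that of one of the solutions in Theorem 4.2.*

*Proof.* Otherwise there are counterexamples $(P^j,V^j)$ on $[-\tau_j,\tau_j]$ with $\tau_j\to\infty$. The functions $U^j$ are uniformly bounded and Lipschitz, so a subsequence converges locally uniformly to some $U$. For each $\theta$, every limit point of $(P^j_\theta,V^j_\theta)$ is a bounded solution of (3) and (4) on $\mathbb R$ for this $U$. Such a solution is unique by (27) and (28) in the Appendix. So $(P_\theta^j,V_\theta^j)$ converges for every $\theta$, and (5) passes to the limit by dominated convergence. The limit is covered by Theorem 4.2, a contradiction. ∎

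**Remark 4.4.** In (20), the variances of all types are affine functions of one another. This feature is special to the affine coefficient. For any $C^1$ function $U$, differentiating (21) gives

$$\dddot V_\theta=4(E_\theta+U)\dot V_\theta+2\dot UV_\theta.$$

Suppose two types with $E_\theta\ne E_{\theta'}$ have nonconstant variances related by $V_{\theta'}=\alpha V_\theta+\beta$. Then $2\alpha(E_\theta-E_{\theta'})\dot V_\theta=\beta\dot U$, so $U$ is affine in $V_\theta$.

## 5 Existence and Uniqueness of Solutions

We return to an arbitrary dimension $d$.

**Theorem 5.1 (Increasing Coefficient).** *Let $\kappa>0$. For every $T<\infty$ there is exactly one equilibrium $(P^T,V^T)$ on $[0,T]$. The solution $(P,V)$ of Theorem 3.3 is the only bounded solution on $[0,\infty)$ with the given initial covariances. Moreover,*

$$\sup_\theta\Big(|P^T_\theta(t)-P_\theta(t)|+|V^T_\theta(t)-V_\theta(t)|\Big)\le Ce^{-c(T-t)},\qquad 0\le t\le T,$$

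*with $C,c>0$ independent of $T$.*

*Proof.* *Existence.* Given a continuous $U\geq0$, solve (3) with $P_\theta(T)=-a_\theta I$, and then solve (4). By comparison for Riccati equations, $P_\theta\geq p_\theta I$, where $\dot p_\theta=p_\theta^2-E_\theta$ and $p_\theta(T)=-a_\theta$.

As $T-t$ grows, $p_\theta$ increases. Its speed is at least $\min(k\inf q_\theta,\frac34E_0)$ as long as $p_\theta\le\frac12\sqrt{E_0}$. So $p_\theta\geq\frac12\sqrt{E_0}$ outside a terminal interval whose length is bounded independently of $T$ and $\theta$. It follows that $0\le V_\theta\le MI$, with $M$ independent of $T$, $\theta$ and $U$. If also $U\le2\gamma MI$, then $P_\theta\le\sqrt{E_1+2\gamma M}\,I$.

The map $U\mapsto2\gamma\bar V$ is thus continuous on $\{0\le U\le2\gamma MI\}$ and sends this set into a uniformly Lipschitz subset of itself. Schauder's theorem gives a solution, bounded uniformly in $T$.

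*Uniqueness on $[0,T]$.* We use the monotonicity argument of [2]. Take two bounded solutions $(P,V)$ and $(P',V')$ on $[0,T]$ with $V(0)=V'(0)$, and denote their differences by $\delta$. Put

$$\varphi(t)=-\int\operatorname{tr}(\delta P_\theta\,\delta V_\theta)\,d\nu,\qquad \mathcal E(t)=\int_0^t\!\!\int\operatorname{tr}\big(\delta P_\theta(V_\theta+V'_\theta)\delta P_\theta\big)\,d\nu\,ds.$$

Equations (3)–(5) give

$$\varphi(t)=\mathcal E(t)+2\gamma\int_0^t|\delta\bar V|^2ds. \tag{26}$$

If both solutions satisfy the terminal condition, then $\varphi(T)=0$. Hence $U=U'$ and the solutions coincide.

*The estimate.* Now drop the terminal condition, and let $\|\cdot\|$ denote the norm of $L^2(\nu)$. By (28), Lemma A.1 and the Cauchy–Schwarz inequality, $\|\delta V(t)\|^2\le C\mathcal E(t)$. For $t\geq1$, equation (4) gives $V_\theta(t)\geq cI$, so $\|\delta P(t)\|^2\le C\dot{\mathcal E}(t)$. By (26),

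$$\mathcal E\le\varphi\le\|\delta P\|\,\|\delta V\|\le C\big(\mathcal E\,\dot{\mathcal E}\big)^{1/2}\qquad\text{on }[1,T].$$

Thus $\mathcal E\le C\dot{\mathcal E}$ there. Since $\mathcal E$ is nondecreasing and $\mathcal E(T)\le\varphi(T)\le C$, we get $\mathcal E(t)\le Ce^{-c(T-t)}$ on $[0,T]$.

A bound of the same form follows for $|\delta U(t)|$. It then follows for $|\delta P_\theta(t)|$ by (27), and for $|\delta V_\theta(t)|$ by (28), after decreasing $c$. The constants depend only on the data and on the bounds for the two solutions.

Applying this to $(P^T,V^T)$ and $(P,V)$ proves the estimate. Applying it to two bounded solutions on $[0,\infty)$, and letting $T\to\infty$, proves that they are equal. ∎

For $\kappa<0$ the two terms in (26) have opposite signs, and we make no uniqueness claim. The conservation laws still determine which initial data can reach the regular steady state.

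**Theorem 5.2 (Sharp Threshold).** *Let $\kappa<0$ and let $U_*$ be a regular steady state. Let $\Lambda$ be the largest eigenvalue of*

$$|\gamma|\int\frac{V_\theta(0)}{\lambda_\theta^2}\,d\nu.$$

*If $\Lambda<1$, then (10) gives an equilibrium on $[0,\infty)$ with $\bar V(t)\to\bar vI$. If $\Lambda>1$, no bounded solution on $[0,\infty)$ has this property.*

*Proof.* The inequality $\Lambda<1$ says that $N_{V(0)}(0)>0$, so the first claim is Theorem 3.3.

Suppose that a bounded solution has $\bar V(t)\to\bar vI$. Compare it with the steady state using (27), with $s\to\infty$, and then (28). This gives $(P_\theta,V_\theta)\to(\lambda_\theta I,v_\theta I)$ uniformly in $\theta$.

Fix a real $\omega\ne0$ and put $z=-U_*-\omega^2$, so that $E_\theta-z=\lambda_\theta^2+\omega^2$. In the limit, $Y_\theta=0$ and $X_\theta=-\lambda_\theta^2v_\theta I$. Using (7), we find

$$\lim_{t\to\infty}S(t,z)=N_*(i\omega)\begin{pmatrix}\omega^2I&0\\0&I\end{pmatrix}>0.$$

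By Lemma 3.2, the real symmetric matrices $S(t,z)$, $t\ge0$, are all congruent. Hence $S(0,z)>0$, and so is its lower right block $N_{V(0)}(i\omega)$. Letting $\omega\to0$ gives $\Lambda\le1$. ∎

## 6 Illustrations

The first two examples assume the hypotheses of Theorem 3.3. They use the identity

$$\frac1\pi\int_{\mathbb R}\frac{\omega^2\,d\omega}{(\omega^2+\lambda^2)(\omega^2+\lambda'^2)}=\frac1{\lambda+\lambda'},\qquad \lambda,\lambda'>0.$$

**Identical agents.** For a single type, put $L=(\lambda^2I+\gamma V)^{1/2}$. Then (10) and (4) become

$$P=L-\gamma v\,(L+\lambda I)^{-1},\qquad \dot V=-2L\,(V-vI).$$

For $\kappa<0$, the threshold of Theorem 5.2 is the point at which $L$ becomes singular.

**Agents starting at their means.** If $V_\theta(0)=0$ for all types, then $N_{V(0)}=I$ and the initial gains are

$$P_\theta(0)=\Big(\lambda_\theta-\gamma\int\frac{v_{\theta'}}{\lambda_\theta+\lambda_{\theta'}}\,\nu(d\theta')\Big)I.$$

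The integral is the exact correction to the stationary gain caused by the coming growth of the covariance.

**Cycles for every distribution of types.** Let $d=1$ and take any data $(a_\theta,q_\theta,\sigma_\theta)$ as in Section 2. Put $(z_1,z_2,z_3)=(-4,-3,-2)$, and choose $\kappa<0$ so that the first condition in (19) holds.

Now add a constant $\beta$ to each $z_j$ and add $\beta/k$ to every $q_\theta$. The first condition is unchanged. The left side of the second increases by $2\beta$ and its right side by $3\beta$. Initially the left side is positive and the right side is negative, so exactly one $\beta>0$ satisfies the second condition.

Theorem 4.2 then gives a periodic equilibrium. Along it $U\geq1-\beta$, so the cost coefficient $q_\theta+(\beta+U)/k$ is positive at all times. Thus, for every distribution of types, some choice of $\kappa$ and of the common cost level produces equilibrium cycles.

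## 7 Conclusion

For a cost coefficient that is affine in the covariance, with isotropic dynamics and common control parameters, the heterogeneous Riccati–covariance system has an explicit infinite-horizon solution. It is the unique bounded equilibrium when the coefficient is increasing. When the coefficient is decreasing, the same structure gives a sharp threshold for reaching a regular steady state. For scalar states, it gives every equilibrium that is bounded for all time.

Several questions remain open: the classification of long-run equilibria for $d>1$ and $\kappa<0$; anisotropic dynamics; the relation to Nash equilibria of the finite population; and whether non-affine coefficients, including the exponential quantile coefficient of [6], produce chaotic equilibria in heterogeneous populations.

## Appendix

**Lemma A.1 (Closed-Loop Stability).** *Fix a type and omit its index. Let $P$ be symmetric and let $V\geq0$ solve (4) on an interval, with $|P|,|V|\le M$. Let $\Phi$ satisfy $\partial_t\Phi(t,s)=-P(t)\Phi(t,s)$ and $\Phi(s,s)=I$. Then*

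$$|\Phi(t,s)|\le Ce^{-c(t-s)},\qquad s\le t,$$

*where $C,c>0$ depend only on $M$, $d$ and $\inf_\theta\sigma_\theta$.*

*If $(P,V)$ and $(P',V')$ solve (3) and (4) for $U$ and $U'$, with transition matrices $\Phi$ and $\Phi'$, then their differences satisfy*

$$\delta P(t)=\Phi(s,t)^\top\delta P(s)\,\Phi'(s,t)+\int_t^s\Phi(\rho,t)^\top\delta U(\rho)\,\Phi'(\rho,t)\,d\rho,\qquad t\le s, \tag{27}$$

$$\delta V(t)=\Phi(t,s)\,\delta V(s)\,\Phi(t,s)^\top-\int_s^t\Phi(t,\rho)\big(\delta P\,V'+V'\delta P\big)(\rho)\,\Phi(t,\rho)^\top d\rho,\qquad s\le t. \tag{28}$$

*Proof.* By (4), $V(t)\geq\sigma^2\int_s^t\Phi(t,\rho)\Phi(t,\rho)^\top d\rho$. Taking traces gives $\int_s^t|\Phi(t,\rho)|^2d\rho\le C_1$. We also have

$$|\Phi(t,s)|^2\le|\Phi(t,\rho)|^2\,|\Phi(\rho,s)|^2,$$

and $|\Phi(\rho,s)|\le\sqrt d\,e^M$ for $0\le\rho-s\le1$. When $t\geq s+1$, integration over $\rho\in[s,s+1]$ bounds $|\Phi(t,s)|$. So $|\Phi(t,s)|\le C_2$ for all $s\le t$. Integration over $\rho\in[s,t]$ now gives $(t-s)|\Phi(t,s)|^2\le C_1C_2^2$. Hence $|\Phi(t,s)|\le1/2$ when $t-s\geq4C_1C_2^2$, and iteration gives exponential decay.

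Formulas (27) and (28) follow by variation of constants from

$$\delta\dot P=P\,\delta P+\delta P\,P'-\delta U,\qquad \delta\dot V=-P\,\delta V-\delta V\,P-\delta P\,V'-V'\delta P.\qquad ∎$$
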